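# Short Proofs for Adaptive Teaching of Version Space Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who watches a learner's hypothesis can need far fewer examples than one who prepares the lesson in advance. Chen, Singla, Mac Aodha, Perona and Yue (2018) gave two theorems about this effect for version space learners with local preferences. The first separates adaptive from non-adaptive teaching, and the second bounds the cost of a myopic teacher. We give short, self-contained proofs of both. For the separations, we count the examples needed to keep the learner from getting stuck. For the myopic teacher, we leave the learner's current hypothesis out of the measure of progress. This removes the original case analysis and the appeal to approximate greedy covering. It also improves the guarantee from $2(\log \tilde D+1)$ to $\ln \tilde D+1$, where $\tilde D$ is the initial rank of the target.

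## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis chooses labeled examples that lead a learner to it. A version space learner discards the hypotheses that contradict these examples and adopts one of the rest. Chen et al. [1] let her choice depend on the hypothesis she currently holds. Their two theorems show that (i) observing her can reduce the number of examples substantially [1, Theorem 2], and (ii) under two structural conditions, a teacher who looks one step ahead is nearly optimal [1, Theorem 4]. We reprove these as Theorems 1 and 2.

Both separations in (i) follow from one observation: a fixed teaching sequence must refute every wrong hypothesis that the learner might visit. For rectangles, this forces the sequence to contain every cell of a rectangle. For the lattice, we put the learner and the target in opposite corners. The adaptive teacher then simply refutes the current hypothesis, with no blocking strategy, and the lower bound is a count along antidiagonals.

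The original proof of (ii) compares each myopic step with a step of greedy set cover. It distinguishes three cases, loses a factor of two, and then invokes results on approximate greedy algorithms. The loss comes from a single hypothesis, the current one, which the teacher may have to spare to keep the learner in place. We count only the *other* hypotheses that compete with the target. Their number shrinks by a factor $1-1/k$ at each step, where $k$ is the optimal cost, and the theorem follows directly.

## 2 Related Work

**Teaching and set cover.** Goldman and Kearns [2] related teaching sets to set cover, and Gao et al. [3] studied learners with a fixed preference order. The averaging step in our proof of Theorem 2 is the standard one for greedy set cover, whose analysis goes back to Johnson [4] and Lovász [5]. The proof in [1] uses the results of Wolsey [6] and of Golovin and Krause [7], which we do not need.

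**Teaching with feedback.** Balbach and Zeugmann [8, 9] studied feedback for learners with restricted mind changes and for randomized learners. Mansouri et al. [10] placed the model of [1] in a wider family of preference models. Xu, Chen and Topcu [11, Theorem 3] carried the myopic guarantee over to temporal logic formulas, retaining the three cases and the factor two for local preferences. Theirs is the only other proof of that guarantee known to us. They also treat examples of unequal cost, which we do not.

**Ideas taken from the original proofs.** The rectangle instance and its binary search come from [1]. So do the set of hypotheses preferred to the target, the fact that an optimal teacher must cover it, and the device of modifying an example to spare the current hypothesis. We prove all that we use. Our contributions are the measure of progress in Theorem 2 and the corner instance with its antidiagonal count. We also give an explicit adversary for the rectangle lower bound, which [1] argues informally.

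## 3 The Teaching Model

We recall the model of [1] and fix notation.

### 3.1 The Teaching Domain

Let $\mathcal H$ be a finite class of Boolean functions on a set $\mathcal X$, with target $h^*\in\mathcal H$. The teacher draws from a set $\mathcal Z$ of examples $z=(x,h^*(x))$. The example $z$ *refutes* the hypotheses in
$$K(z)=\{h\in\mathcal H: h(x)\ne h^*(x)\}.$$

### 3.2 The Learner

The learner has a preference function $\sigma:\mathcal H\times\mathcal H\to\mathbb R_+$, with smaller values preferred. Her state is a pair $(h_t,H_t)$, starting from $H_0=\mathcal H$ and a hypothesis $h_0\neq h^*$. After receiving $z_t$, she updates it by
$$H_{t+1}=H_t\setminus K(z_t),\qquad h_{t+1}\in\operatorname*{arg\,min}_{g\in H_{t+1}}\sigma(g;h_t).$$

Two kinds of learner are analyzed in [1], and we treat both.

* A *state-independent* learner has $\sigma(g;h)$ independent of $h$.
* A *win-stay* learner has $\sigma(h;h)\le\sigma(g;h)$ for all $g,h$, with strict inequality when $h=h^*\ne g$. She keeps her hypothesis until it is refuted.

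For instance, every learner who strictly prefers her current hypothesis to all others is win-stay. The win-stay property is implicit in [1, Theorem 4]. Its proof uses strictness at $h^*$ in Lemma 7, and staying in case C-3 of Lemma 8. Appendix D.1 shows that the theorem is false if this convention is dropped.

### 3.3 The Teacher and the Objective

The teacher knows $\sigma$, $h_0$ and $h^*$. An *adaptive* teacher sees $h_t$ before choosing $z_t$, whereas a *non-adaptive* teacher fixes the whole sequence in advance. A teacher's *cost* is the first time at which $h_t=h^*$, in the worst case over the learner's choices.

## 4 The Gain from Adaptivity

The separation concerns two classes from [1]. Both have win-stay learners.

**Example 1 (2-Rec).** The instances are the cells of a grid. A hypothesis is one rectangle or a union of two separated rectangles, and $|h|$ is its number of cells. We need the preferences only for a learner holding two rectangles. By [1, Appendix F.1], they are, from best to worst:

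1. her current hypothesis;
2. two possible shortcuts: deleting a rectangle, available when one of the two is a single cell, and merging both into their bounding rectangle, available for certain aligned pairs;
3. the other two-rectangle hypotheses, ordered by the number of edges that must be moved;
4. the remaining one-rectangle hypotheses.

**Example 2 (Lattice).** The hypotheses are the nodes of $\{0,\dots,n-1\}^2$. Showing a node $v\ne h^*$ refutes $v$ and nothing else. The learner moves to a surviving node nearest in $L_1$ distance. Among these she prefers larger coordinates, that is, a larger *level* $\lambda(x,y)=x+y$. Thus $(x+1,y)$ and $(x,y+1)$ are tied, as in [1]. Our proof is unchanged if "larger" is read in the coordinatewise partial order.

**Theorem 1.** *For 2-Rec, there are pairs $(h_0,h^*)$, with $|h_0|$ arbitrarily large, for which the optimal non-adaptive cost is $\Omega(|h_0|/\log|h_0|)$ times the optimal adaptive cost. For Lattice with any $n\ge2$, there is a pair for which the optimal non-adaptive cost exceeds the optimal adaptive cost by at least $n-1$.*

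This is [1, Theorem 2], with the quantifier over $(h_0,h^*)$ written out and an explicit bound in place of $\Omega(n)$. The proof is in Appendix B.

## 5 The Myopic Teacher

Define the *rivals* of the target in state $(h,H)$ by
$$R(h,H)=\{g\in H\setminus\{h^*\}:\sigma(g;h)\le\sigma(h^*;h)\}.$$
The rank function of [1] is $\tilde D(h,H,h^*)=|R(h,H)|+1$.

The *score* of an example is the number of rivals after the learner's update, maximized over her possible moves. The *myopic teacher* shows an example of least score. As in [1], it breaks ties in favor of examples that leave the learner in place.

**Theorem 2.** *Consider a win-stay or state-independent learner. Suppose that in every state $(h,H)$:*

1. *for all $f,g\in H$, if $\sigma(f;h)\le\sigma(g;h)\le\sigma(h^*;h)$, then $\sigma(g;f)\le\sigma(h^*;f)$;*
2. *for every $z\in\mathcal Z$, each subset of $K(z)\cap H$ equals $K(z')\cap H$ for some $z'\in\mathcal Z$.*

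*Then the cost of the myopic teacher is at most $\ln\tilde D(h_0,\mathcal H,h^*)+1$ times the optimal adaptive cost.*

These are the two conditions of [1, Theorem 4], and the factor is half of the one stated there. The proof is in Appendix C. It applies unchanged if, as in the appendix of [1], one fixes the learner's tie-breaking and scores each example by the move she would actually make.

## 6 Conclusions

Both theorems of [1] follow from direct counting. A non-adaptive teacher must refute every wrong hypothesis at which the learner might get stuck. A myopic teacher removes rivals at the rate of greedy set cover, provided the current hypothesis is left out of the count. That hypothesis costs one example at the end, rather than a factor of two throughout.

## A Structure of the Appendices

Appendices B and C prove Theorems 1 and 2, independently of each other and of all cited results. Appendix D contains two examples that clarify the statements in [1]. Neither proof uses them.

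## B Proof of Theorem 1

We take the two classes in turn.

**Lemma 3.** *In 2-Rec, let $h^*$ be a rectangle $r$ with $|r|\ge2$, and let $h_0$ consist of $r$ and a second rectangle $Q_0$. An adaptive teacher needs at most $\log_2|Q_0|+1$ examples, and a non-adaptive teacher needs at least $|Q_0|$.*

**Proof.** A learner holding $r\cup Q$ moves only when shown a cell $x\in Q$. This negative example also refutes the merged rectangle. If $Q=\{x\}$, she deletes $Q$ and reaches $h^*$.

Otherwise deletion is unavailable, and her best options are exactly those that move one edge of $Q$ inward past $x$. Any given cell of $Q\setminus\{x\}$ is retained by some such move, since it differs from $x$ in its row or column. The resulting hypotheses lie between $h^*$ and $r\cup Q$, so they agree with all earlier examples.

The adaptive teacher always shows a central cell of $Q$. Each move leaves at most half of $Q$. After at most $\log_2|Q_0|$ examples one cell remains, and one more example finishes.

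If a fixed sequence omits a cell of $Q_0$, the learner can retain that cell at every move, and so never reaches $h^*$. ∎

**Lemma 4.** *In Lattice, let $m=n-1$, $h_0=(0,0)$ and $h^*=(m,m)$. An adaptive teacher needs at most $2m$ examples, and a non-adaptive teacher needs at least $3m$.*

**Proof.** The adaptive teacher always shows the learner's current node. All nodes of higher level survive, so she moves one step up or right. She reaches $h^*$ in $2m$ steps.

Now fix a sequence that succeeds whatever the learner chooses, and let $U$ consist of its nodes together with $h^*$. The learner can never visit a node outside $U$, since she would stay there forever.

Fix a run and a level $\ell$ with $1\le\ell\le2m$. Consider her first move to a level at least $\ell$. Let $v$ be the node she leaves, and put $d=\ell-\lambda(v)\ge 1$. The move has length at least $d$, so no surviving node is closer to $v$ than $d$.

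Let $w$ be any node of level $\ell$ with $w\ge v$ coordinatewise. It is at distance $d$ from $v$ and has the largest level possible at that distance. If $w\notin U$, then $w$ survives and she could move to it, a contradiction. Hence $w\in U$.

There is always such a $w$, on a monotone path from $v$ to $(m,m)$. For $\ell\le m$ there are at least two, namely $v+(d,0)$ and $v+(0,d)$. Including $h_0$, we obtain $|U|\ge1+2m+m$. The sequence therefore contains at least $3m$ nodes. ∎

**Proof of Theorem 1.** In Lemma 3, take $2\le|r|\le|Q_0|$. The ratio of the two costs is then at least $|h_0|/(2\log_2|h_0|+2)$. In Lemma 4, their difference is at least $n-1$. ∎

## C Proof of Theorem 2

**Notation.** Write $R_t=R(h_t,H_t)$ and $D=|R_0|+1$. Let $k\ge 1$ be the optimal adaptive cost, which we may assume is finite.

**Rivals remain until refuted.** If $g\in R_t$ survives $z_t$, then $\sigma(h_{t+1};h_t)\le\sigma(g;h_t)\le\sigma(h^*;h_t)$. So Condition 1 gives, for any teacher,
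$$R_t\setminus K(z_t)\subseteq R_{t+1}.\tag{C.1}$$
Run an optimal teacher against a learner who picks $h^*$ only when she has no other option. The last example must refute all her current rivals. By (C.1),
$$\text{some set of at most $k$ examples refutes all of }R_0.\tag{C.2}$$

**The myopic teacher creates no rivals.** Fix a run of the myopic teacher with a win-stay learner. Here $h_t\in R_t$ if $h_t\ne h^*$, and $R_t=\emptyset$ if $h_t=h^*$. While $h_t\neq h^*$, put
$$B_t=R_t\setminus\{h_t\}.$$
For any example $z$, Condition 2 supplies an example that spares $h_t$ and otherwise refutes the same members of $H_t$. It leaves the learner in place, so its score is $1+|B_t\setminus K(z)|$. The myopic choice $z_t$ does at least as well:
$$|R_{t+1}|\le1+|B_t\setminus K(z)|\qquad\text{for every }z\in\mathcal Z.\tag{C.3}$$

If $z_t$ refutes $h_t$, the tie-breaking rule makes (C.3) strict. Taking $z=z_t$ then gives $|R_{t+1}|\le|R_t\setminus K(z_t)|$, so (C.1) is an equality. If $z_t$ spares $h_t$, the learner stays and (C.1) is again an equality. Thus $R_t\subseteq R_0$ throughout the run.

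**Counting the steps.** Suppose that $h_{t+1}\ne h^*$. By (C.2), some example refutes at least $|B_t|/k$ members of $B_t$. Using it in (C.3) gives
$$|B_{t+1}|\le(1-1/k)\,|B_t|.$$
Moreover $B_t\ne\emptyset$. Otherwise an example refuting $h_t$ would force the move to $h^*$ and have score zero, so the myopic teacher would have finished. Therefore
$$1\le|B_t|\le(1-1/k)^t|B_0|\le e^{-t/k}D.$$
Hence $t\le k\ln D$, and the run takes at most $k\ln D+2$ steps. For $k\ge2$, this is at most $k(\ln D+1)$. For $k=1$, the optimal example has score zero, so the myopic teacher also finishes in one step.

**State-independent learners.** Here (C.1) is an equality for every example, so (C.2) directly gives $|R_t|\le e^{-t/k}D$ for the myopic teacher. If $t\ge1$ and $h_t\ne h^*$, then $h_t\in R_t$, so $t\le k\ln D$. The cost is at most $k\ln D+1\le k(\ln D+1)$. ∎

## D Supplemental Examples

### D.1 The Win-Stay Convention

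Conditions 1 and 2 alone give no approximation guarantee in terms of $\tilde D$. Let $A=\{a,b,c\}$ and $\mathcal H=\{h_0,p,h^*\}\cup A\cup W$, where $W$ is an arbitrarily large finite set. Let the sets $K(z)$ be the empty set, the singletons other than $\{h^*\}$, and $\{h_0,c\}$. To realize them, take these sets as the instances and put $h(x)=1$ exactly when $h\in x$. Condition 2 holds.

The preferences are as follows, with ties inside each set.

| Current hypothesis | Order, best first |
|---|---|
| $h_0$ | $h_0\prec p\prec A\prec h^*\prec W$ |
| $p$ | $A\prec p\prec h^*\prec W\cup\{h_0\}$ |
| any member of $A\cup W$ | $A\cup W\prec h_0\prec p\prec h^*$ |
| $h^*$ | $h^*\prec\mathcal H\setminus\{h^*\}$ |

Condition 1 is immediate for $f\in A\cup W$, whose row ranks $h^*$ last. It is also immediate for $f=h^*$, which is never tied. For $f=p$ its premise forces $g\in A\cup\{p,h^*\}$, and for $f=h_0$ it forces $g\notin W$. The conclusion holds in both cases.

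Here $\tilde D(h_0,\mathcal H,h^*)=6$, and the four examples $\{a\},\{b\},\{p\},\{h_0,c\}$ teach the target. The myopic teacher starts with $\{h_0,c\}$, which has score 3 while all others have score at least 4. The learner moves to $p$. After any second example she moves to $a$ or $b$, and all surviving members of $W$ become rivals. By (C.1) they must all be refuted, one per example. The myopic cost is therefore at least $|W|$.

### D.2 Interior Endpoints in Lattice

Lemma 6 of [1] takes $h_0=(a,a)$ and $h^*=(b,b)$ with $0<a<b<m=n-1$, and states a non-adaptive lower bound of $4(b-a)$. When $2b\le m$, the proof of Lemma 4 recovers this bound, because $U$ contains $h_0$ and two nodes on each of the levels $2a+1,\dots,2b$.

Some restriction on the endpoints is necessary. Take $a=1$, $b=m-1$ and $m\ge7$, and use the following fixed sequence.

1. For $x=1,\dots,m-1$, show $(x,2)$ and then $(x,1)$. The learner is forced to $(m,1)$.
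2. Show $(m,1),\dots,(m,m-2)$. She follows the boundary to $(m,m-1)$.
3. Show $(m,m)$ and then $(m,m-1)$. Her only surviving neighbor is $h^*$.

This uses $3m-2<4(m-2)=4(b-a)$ examples. The $\Omega(n)$ separation stated in [1, Theorem 2] is unaffected, as Lemma 4 shows.
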